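# What Ricci-Filtration Keeps: Inverted Relevance and a Critical Exponent for Discrete Ricci Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Ricci flow (Ni et al., 2019) lengthens an edge when the neighborhoods of its endpoints are costly to match. Ricci-Filtration (Qin & Huang, 2026) runs this flow on a graph built from a query and its retrieved chunks, and keeps the chunks whose edge to the query ends up short. We ask which chunks these are, and answer for large pools of Gaussian topic embeddings. Suppose that at most a quarter of the pool is relevant and the rest is noise. At the published parameters, for every fixed signal strength and number of iterations, the filter deletes every relevant chunk and keeps every noise chunk with probability tending to one. For general parameters we find a critical kernel exponent $p_c=2(1-\rho)/\rho$, where $\rho$ is the edge density. Below it, on weakly separated topics, the filter is to first order a threshold on vertex degree. Above it, the degree ranking can reverse, and the flow completely separates two arbitrarily weak topics of equal size. The published choice $\rho=1/2$, $p=2$ is exactly critical.

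## 1 Introduction

Retrieval-augmented generation (Lewis et al., 2020) supplies a language model with text chunks retrieved for a query. To discard irrelevant chunks before reranking, Qin & Huang (2026) join two chunks when their cosine *dissimilarity* exceeds a percentile, join the query to every chunk, and run a normalized Ricci flow. Long query edges are then cut. Their theorems concern the symmetric graphs $G(a,b)$ of Ni et al. (2019), and they note that these theorems do not cover graphs derived from embeddings.

The graph that the method builds is dense, its density is a tuning parameter, and the query is the apex of a cone over it. It is natural to ask what an edge at that apex measures.

Our contributions are as follows.

1. We derive a deterministic limit of the algorithm on embedding-derived graphs. It includes the percentile threshold, the forced query edges, the evolving metric and the nonlinear kernel.
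2. At the published parameters, we prove that the filter returns exactly the irrelevant chunks in a model where cosine ranking makes no errors.
3. We prove a degree law for any number of weak topics, with an error bound independent of the number of iterations.
4. We show that the parameter range of this law is sharp for two topics, and determine the long-time behavior of two equal topics below, at and above the critical exponent.

Section 2 fixes the algorithm and the model. Section 3 states the results, compares them with earlier work and gives an example with twenty chunks. Section 4 discusses limitations. The proofs of the theorems are in the appendices.

## 2 Preliminary

### 2.1 Ricci-Filtration

The vertices are a query $q$ and $n$ chunks, with embeddings $\mathbf z_x$. Fix $\rho\in(0,1)$, and let $\tau$ be the $(1-\rho)$-quantile of the numbers $1-\cos(\mathbf z_x,\mathbf z_y)$, $x\ne y$. A pair is an edge if its dissimilarity is at least $\tau$ or if it contains $q$.

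Fix $\alpha\in[0,1)$, $p>0$ and $\varepsilon\in(0,1]$. Edge lengths $w$ induce a path metric $d$. The measure $m_x$ puts mass $\alpha$ at $x$ and spreads the rest over the neighbors $y\in N(x)$ in proportion to $\exp(-d(x,y)^p)$. With $W$ the Wasserstein distance for $d$, the curvature (Ollivier, 2009) and the update are

$$
\kappa_{xy}=1-\frac{W(m_x,m_y)}{d(x,y)},\qquad w_{xy}\leftarrow(1-\varepsilon\kappa_{xy})\,w_{xy}.
$$

Lengths start at 1 and are rescaled to have mean 1 after each update. After $M$ updates, chunk $x$ is kept if $w^{(M)}_{qx}\le1$. The *published parameters* are $\rho=\alpha=1/2$ and $p=2$.

We write

$$
B=\varepsilon(1-\alpha),\quad A=1-B,\quad a=A+B(1-\rho),\quad r=\frac Aa<1,\quad p_c=\frac{2(1-\rho)}{\rho}.
$$

### 2.2 Topic embeddings

The chunks are split into topics $V_1,\dots,V_k$ with $|V_s|/n\to\pi_s>0$. Fix vectors $\xi_1,\dots,\xi_k\in\mathbb R^k\subset\mathbb R^D$, where $D/(\log n)^2\to\infty$. For $x\in V_s$ let

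$$
\mathbf z_x=D^{-1/4}\xi_s+\mathbf n_x,\qquad \mathbf n_x\sim N(0,I_D/D)\ \text{ independently}.
$$

At this scaling, signal and noise contribute at the same order to the cosine between two chunks. The query embedding is any nonzero vector, and we put $V_0=\{q\}$.

Let $\Phi$ be the standard normal distribution function. Define

$$
P_{st}=\Phi(\tau_*-\langle\xi_s,\xi_t\rangle),\qquad\text{with $\tau_*$ chosen so that }\sum_{s,t}\pi_s\pi_tP_{st}=\rho,
$$

and set $P_{0s}=P_{s0}=1$. These are the limiting edge densities (Lemma A.1). Sums over topics always run from 1 to $k$. The *degree* of a topic, the *contrast* and the *balance* are

$$
\rho_s=\sum_t\pi_tP_{st},\qquad
\gamma=\max_{s,t\ge1}\Big|\frac{P_{st}}\rho-1\Big|,\qquad
\chi=\max_{S\subseteq\{1,\dots,k\}}4\pi(S)(1-\pi(S))\le1,
$$

where $\pi(S)=\sum_{s\in S}\pi_s$.

## 3 The Output of Ricci-Filtration

**Proposition 3.1 (Large-pool limit).** For every $M$ there are deterministic numbers $\ell^{(M)}_{st}=\ell^{(M)}_{ts}>0$, for $0\le s,t\le k$ not both zero, such that in probability

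$$
\max_{s,t}\ \max_{x\in V_s,\ y\in V_t,\ x\sim y}\big|w^{(M)}_{xy}-\ell^{(M)}_{st}\big|\longrightarrow0\qquad(n\to\infty).
$$

These numbers do not depend on the query embedding.

Our first theorem concerns a few relevant chunks hidden among noise. It does not assume that the contrast is small.

**Theorem 3.2 (Inverted relevance).** Use the published parameters, any step size $\varepsilon\in(0,1]$ and any fixed $M\ge1$. Let $k=2$, $\mathbf z_q=\xi_1\ne0$, $\xi_2=0$ and $\pi_1\le1/4$. With probability tending to one:

1. every chunk of $V_1$ has larger cosine with the query than every chunk of $V_2$;
2. Ricci-Filtration returns exactly $V_2$.

The next theorem identifies what the filter measures when topics are weak.

**Theorem 3.3 (Degree law).** Suppose $\chi p<p_c$. There are $\gamma_0,C>0$, depending only on $\alpha,\varepsilon,\rho,p,\chi$, with the following property. If $\gamma\le\gamma_0$, then for every $M\ge1$ all $\ell^{(M)}_{st}$ lie within $C\gamma$ of 1, and there is a cutoff $\bar\rho_M\le\rho$ such that

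$$
\Big|\ell^{(M)}_{0s}-1-\frac{1-r^M}{1-\rho}\,(\bar\rho_M-\rho_s)\Big|\le C\gamma^2\qquad(1\le s\le k).
$$

Thus, outside a window of width $O(\gamma^2)$, a topic is kept exactly when its degree exceeds the cutoff. At the published parameters, this covers every pool of small contrast whose topics cannot be grouped into two exactly equal halves.

High degree in this graph means being dissimilar to many chunks. With $\bar\xi=\sum_s\pi_s\xi_s$, Taylor's formula gives

$$
\rho_s=\rho-\Phi'(\tau_*)\langle\xi_s-\bar\xi,\bar\xi\rangle+O(\max_t|\xi_t|^4).
$$

The first topics to be deleted are therefore those best aligned with the centroid of the pool. The link between centrality and closeness to many points is familiar from work on hubness (Radovanović et al., 2010).

For the last two theorems, let $k=2$, $|\xi_1|=|\xi_2|$ and $\xi_1\ne\xi_2$. Then $P_{11}=P_{22}<P_{12}$ and $\chi=4\pi_1\pi_2$. We fix all parameters except the contrast.

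**Theorem 3.4 (Sharpness).** Let $\pi_1>\pi_2$, and let $\gamma>0$ be sufficiently small.

1. If $\chi p<p_c$, then $0<\ell^{(M)}_{01}-\ell^{(M)}_{02}\le C\gamma$ for every $M\ge1$.
2. If $\chi p>p_c$, then $\ell^{(M)}_{02}-\ell^{(M)}_{01}\ge c$ for some $M\le C\log(1/\gamma)$.

Here $c,C>0$ do not depend on $\gamma$.

So below the threshold the minority topic always ranks first. Above it, the majority overtakes the minority by a margin that does not vanish with the signal.

**Theorem 3.5 (Three regimes).** Let $\pi_1=\pi_2=1/2$, so that $\ell^{(M)}_{11}=\ell^{(M)}_{22}$, and put $\delta_M=\ell^{(M)}_{12}/\ell^{(M)}_{11}-1$. For sufficiently small $\gamma>0$, the sequence $\delta_M$ increases to a limit $\delta_\infty\in(0,\infty]$. As $\gamma\to0$,

$$
\delta_\infty=\begin{cases}
(1+o(1))\,\dfrac{4\gamma^2}{p_c-p},&p<p_c,\\[2mm]
(1+o(1))\,\zeta\gamma,&p=p_c,\\[1mm]
\infty,&p>p_c,
\end{cases}
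$$

where $\zeta$ is the positive root of $(p+1-\rho)\zeta^2=(4\rho-2)\zeta+4\rho$. At the published parameters $\zeta=2/\sqrt5$. For $p>p_c$ there is $c>0$, independent of $\gamma$, with $\delta_M\ge c\gamma^2(1+c)^{M-1}$ for all $M\ge1$.

Earlier separation theorems for this flow concern symmetric unions of cliques (Ni et al., 2019; Tian et al., 2023; Qin & Huang, 2026). Li & Münch (2024) prove convergence with surgery on general graphs, for measures $m_x$ that do not change with the lengths. Lin et al. (2011) and Bhattacharya & Mukherjee (2015) compute the initial curvature of random graphs by matching non-common neighbors, an idea that we also use.

The closest work we know is Kotharkar (2026). It tracks a curvature reweighting of the balanced two-block model by a deterministic recursion over a fixed horizon, and its one-step curvatures agree with the first step of our balanced case. There, weights are replaced by curvatures and transport costs stay unweighted. Here both the costs and the kernel evolve, and the transition comes from their interaction. To our knowledge, neither the exponent $p_c$ nor the output of the filter has been determined before.

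### 3.1 Illustrative example

Inversion also occurs at the pool size $n=20$ used by Qin & Huang (2026). Place the query and 14 relevant chunks close together. Take 6 distractors orthogonal to them and to each other, and use the published parameters.

Exactly $\binom{15}2=105$ of the 210 pairs have small dissimilarity, so the median separates them from the others. The query and the distractors form a clique $K_7$. Each relevant chunk is joined to this clique and to nothing else. By symmetry, clique edges have a common length $u$ and the other edges a common length $v$. Edges remain shortest paths (Appendix A.2).

Suppose $u\le v$. A clique vertex gives mass $b_u$ to each clique neighbor and $b_v\le b_u$ to each relevant chunk. Across a clique edge everything cancels except at the endpoints, so $W=(\frac12-b_u)u$. Across any other edge, mass $\frac12-b_v$ must leave the relevant endpoint, so $W\ge(\frac12-b_v)v$. In the first step this last inequality is strict, because the six other clique vertices each carry a surplus $\frac1{14}-\frac1{40}$.

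By induction $u<v$ after every step, and normalization gives $u<1<v$. For every $M\ge1$, the filter returns the six distractors and nothing else.

## 4 Discussion and Limitations

The percentile and the kernel exponent act together through the ratio $p/p_c$. The percentiles 25%, 50% and 75% in the ablation of Qin & Huang (2026) give $p_c=2/3$, $2$ and $6$. At $p=2$ they fall in the three different regimes of Theorem 3.5.

Our theorems let $n\to\infty$ with $M$ fixed. Statements uniform in $M$ concern the limiting lengths, and we do not claim that the two limits commute. We also do not determine the final selected set when $\chi p>p_c$, and we have not optimized the constant $1/4$.

We analyze the algorithm as printed and report no experiments. Real retrieval pools are small and not Gaussian, so our results do not contradict the reported accuracy gains. They do show that a short query edge is not, in general, evidence of relevance.

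## Impact Statement

This work is theoretical. It identifies a way in which a retrieval filter can discard mutually supporting evidence, which is worth testing for before deployment.

# Appendix

## A Theoretical foundation

In this appendix, $o(\cdot)$ terms are in probability and are uniform over the vertices and sets involved.

### A.1 The embedding graph

**Lemma A.1.** For distinct vertices $x\in V_s$, $y\in V_t$, topics $i,j\ge1$ and sets $S\subseteq V_i$,

$$
|N(x)\cap V_i|=\pi_iP_{si}n+o(n),\qquad |N(x)\cap N(y)\cap V_i|=\pi_iP_{si}P_{ti}n+o(n),\tag{1}
$$

$$
\sum_{y'\in V_j}\Big||N(y')\cap S|-P_{ij}|S|\Big|=o(n^2).\tag{2}
$$

*Proof.* It suffices to treat chunks $x,y$. Gaussian tail bounds show that, with probability tending to one, all the quantities $|\mathbf z_x|-1$, $\langle\mathbf z_x,\mathbf z_y\rangle$ and $D^{1/4}\langle\mathbf n_x,\xi_i\rangle$ are $O(D^{-1/4}\sqrt{\log n})=o(1)$.

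Condition on $\mathbf z_x,\mathbf z_y$ satisfying these bounds. For $x'\in V_i\setminus\{x,y\}$, the vectors $\sqrt D(\langle\mathbf z_x,\mathbf z_{x'}\rangle,\langle\mathbf z_y,\mathbf z_{x'}\rangle)$ are independent Gaussians. Their mean is $(\langle\xi_s,\xi_i\rangle,\langle\xi_t,\xi_i\rangle)+o(1)$ and their covariance is $I_2+o(1)$.

For any fixed $\tau'$, Hoeffding's inequality and a union bound now give (1) for the graph $\{\sqrt D\langle\mathbf z_x,\mathbf z_y\rangle\le\tau'\}$, with $\tau'$ in place of $\tau_*$. The counts are monotone in $\tau'$ and their limits are continuous, so inner products may be replaced by cosines. The limiting edge density is strictly increasing in $\tau'$, and only $n$ pairs contain the query. Hence $\sqrt D(1-\tau)\to\tau_*$, which proves (1).

Expanding the square and using (1) gives $\sum_{y'\in V_j}(|N(y')\cap S|-P_{ij}|S|)^2=o(n^3)$. Cauchy–Schwarz yields (2). This is the codegree argument of Chung et al. (1989). ∎

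### A.2 Proof of Proposition 3.1

We first recall why edges remain shortest paths. If $w=d$ on edges, the updated lengths are the restriction to edges of the pseudometric $(1-\varepsilon)d(x,y)+\varepsilon W(m_x,m_y)$. Its triangle inequality shows that no path is shorter than the edge joining its ends.

We now induct on $M$, starting from $\ell=1$. Suppose $w=\ell+o(1)$ with all $\ell_{st}>0$. By (1), triangles of every type exist, so $\ell_{st}\le\ell_{si}+\ell_{it}$ whenever at most one index is 0. The diameter is bounded, so shortest paths have a bounded number of edges. Consequently, non-adjacent chunks in $V_s$ and $V_t$ are at distance $\ell^*_{st}+o(1)$, where

$$
\ell^*_{st}=\min_{0\le i\le k}(\ell_{si}+\ell_{it})\ge\ell_{st}.
$$

Put $\beta=1-\alpha$ and

$$
g_{si}=\frac{\exp(-\ell_{si}^p)}{\sum_j\pi_jP_{sj}\exp(-\ell_{sj}^p)}.
$$

For $x\in V_s$, the measure $m_x$ gives mass $(\beta g_{si}+o(1))/n$ to each neighbor in $V_i$, $i\ge1$.

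Fix an edge $xy$ with $x\in V_s$, $y\in V_t$. Divide the other chunks into *cells* according to their topic and their adjacency to $x$ and to $y$. By (1), each nonempty cell contains a positive limiting fraction of the chunks. Up to $o(1)$ in total variation, $m_x-m_y$ has mass $\alpha$ at $x$, mass $-\alpha$ at $y$, and a deterministic signed mass spread uniformly on each cell.

Let $\mathcal W_{st}$ be the least cost of moving these positive masses to the negative ones, with the following unit costs:

- $\ell_{st}$ from $x$ to $y$;
- $\ell_{ij}$ between cells of topics $i$ and $j$;
- $\ell_{si}$ from $x$ to an adjacent cell of topic $i$, and $\ell^*_{si}$ to a non-adjacent one, and likewise for $y$.

We claim that $W(m_x,m_y)=\mathcal W_{st}+o(1)$. The left side depends only on $m_x-m_y$, and errors of mass $o(1)$ cost $o(1)$. Every true distance is at least the listed cost minus $o(1)$, which gives the lower bound. For the upper bound, realize each shipment between two cells by the uniform measure on the edges joining them. By (2), its marginals are within $o(1)$ of uniform. Shipments involving $x$ or $y$ are spread uniformly over the cell concerned.

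Some cell is adjacent to exactly one of $x,y$, so $\mathcal W_{st}>0$. Query edges form a vanishing fraction of all edges. The next normalized lengths therefore converge to

$$
\ell'_{st}=\frac{\hat\ell_{st}}Z,\qquad
\hat\ell_{st}=(1-\varepsilon)\ell_{st}+\varepsilon\mathcal W_{st},\qquad
Z=\frac1\rho\sum_{s,t}\pi_s\pi_tP_{st}\hat\ell_{st}.
$$

This recursion does not involve $\mathbf z_q$. ∎

### A.3 The transport problem on topics

Define

$$
\mu_{st}(i)=\pi_i\big[P_{si}g_{si}-P_{si}P_{ti}\min(g_{si},g_{ti})\big],\qquad
\Delta_{st}=\sum_i\mu_{st}(i)=\Delta_{ts}.
$$

The cells of topic $i$ carry positive mass $\beta\mu_{st}(i)$ and negative mass $\beta\mu_{ts}(i)$. Let $T_{st}$ be the least cost of transporting $\mu_{st}$ to $\mu_{ts}$ with costs $\ell_{ij}$, including the diagonal costs $\ell_{ii}$. Put

$$
\omega=\max\ell-\min\ell,\qquad e_{st}=\sum_i\pi_iP_{si}P_{ti}(g_{si}-g_{ti})_+.
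$$

**Lemma A.2.** Always $\mathcal W_{st}\le\alpha\ell_{st}+\beta T_{st}$. If $\max\ell\le\frac32\min\ell$, the difference is at most $2\omega\beta\min(e_{st},e_{ts})$. If in addition $g_{si}\le g_{ti}$ for all $i$, then

$$
\hat\ell_{st}=A\ell_{st}+BT_{st}.\tag{3}
$$

*Proof.* The best plan that sends all mass at $x$ to $y$ costs $\alpha\ell_{st}+\beta T_{st}$.

Among optimal plans, choose one that sends the most mass from $x$ to $y$, say $\alpha-f$. Then $x$ sends mass $f$ to cells and $y$ receives mass $f$ from cells. Shipments $x\to S$ and $S'\to y$ can be *rerouted* as $x\to y$ and $S'\to S$.

If $S$ is not adjacent to $x$, or $S'$ is not adjacent to $y$, rerouting changes the unit cost by at most $2\max\ell-3\min\ell\le0$. This contradicts the choice of plan. Apart from $y$, therefore, $x$ ships only to adjacent negative cells, whose total mass is $\beta e_{ts}$. So $f\le\beta e_{ts}$, and likewise $f\le\beta e_{st}$. Rerouting all of $f$ costs at most $2\omega f$. Under the last hypothesis $e_{st}=0$, which gives (3). ∎

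For $k=2$, put $\theta_s=\pi_1P_{s1}g_{s1}$ and $Y=2\ell_{12}-\ell_{11}-\ell_{22}$. If $Y\ge0$, it is optimal to move as little mass as possible between topics. That amount is $|\mu_{st}(1)-\mu_{ts}(1)|=|\theta_s-\theta_t|$, so

$$
T_{st}=\sum_{i=1}^2\frac{\mu_{st}(i)+\mu_{ts}(i)}2\,\ell_{ii}+\frac Y2|\theta_s-\theta_t|.\tag{4}
$$

## B Proof of Theorem 3.2

With probability tending to one, uniformly in $x$, we have $|\mathbf z_x|=1+o(1)$ and

$$
\langle\xi_1,\mathbf z_x\rangle=D^{-1/4}|\xi_1|^2\,\mathbf 1_{x\in V_1}+O\big(\sqrt{\log n/D}\big).
$$

The error is $o(D^{-1/4})$, which proves part 1.

For part 2, write $P_{12}=P_{22}=b$ and $P_{11}=c=(1-\lambda)b$, where $0<\lambda<1$. The density constraint is $b(1-\pi_1^2\lambda)=1/2$, so $1/2\le b\le8/15$. Put $u=\ell_{22}$, $z=\ell_{11}$, $v=\ell_{12}$ and $\delta=(v-u)/u$. We show by induction that

$$
\ell_{02}=u,\quad\ell_{01}=v,\quad u\le z\le v,\quad
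\delta\le\frac\lambda3,\quad\frac{v-z}u\le\frac{\lambda^2}{2+\lambda}.\tag{5}
$$

This holds initially. Assume it at some step. The normalization makes 1 a weighted mean of $u,z,v$ in which $u$ has weight $2b\pi_2^2\ge9/16$. Hence $u\le1$ and $u+v\ge2$.

**Step 1: the kernels are ordered.** By (5),

$$
2v^2-z^2-u^2\le\delta(2+\delta)+\frac{\lambda^2(2+2\delta)}{2+\lambda}
\le\frac{2\lambda}3+\frac{10\lambda^2}9
\le\lambda+\frac{\lambda^2}2+\frac{\lambda^3}3\le\log\frac bc.
$$

The third inequality holds because the difference is $\lambda[(1-\lambda)^2/3+\lambda/18]$. It follows that

$$
g_{12}^{-1}=\pi_1c\,e^{v^2-z^2}+\pi_2b\le\pi_1b\,e^{u^2-v^2}+\pi_2b=g_{22}^{-1}.
$$

Also

$$
g_{11}^{-1}=\pi_1c+\pi_2b\,e^{z^2-v^2}\le b\le b(\pi_1+\pi_2e^{v^2-u^2})=g_{21}^{-1}.
$$

Finally, $\ell_{0i}=\ell_{2i}$ gives $g_{0i}=b\,g_{2i}$. Thus $g_{0i}\le g_{2i}\le g_{1i}$ for $i=1,2$. Since $v\le4u/3$, formula (3) holds for every edge type.

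The same relations give $\mu_{0t}=\mu_{2t}$ and $\mu_{t0}=\mu_{t2}$ for $t=1,2$. So $T_{0t}=T_{2t}$, and the two equalities in (5) persist.

**Step 2: the lengths stay ordered.** From $g_{12}\ge g_{22}$ we get $\theta_1\le\theta_2$. From $g_{11}\ge g_{21}$ we get $\theta_1\ge(1-\lambda)\theta_2$. Formula (4) gives

$$
\begin{aligned}
T_{22}&=(1-b)\,[\theta_2z+(1-\theta_2)u],\\
T_{11}&=(1-c)\theta_1z+(1-b)(1-\theta_1)u,\\
T_{12}&=(\theta_1-c\theta_2)z+(\theta_2-\theta_1)v+(1-b)(1-\theta_2)u.
\end{aligned}
$$

Subtracting,

$$
\begin{aligned}
T_{12}-T_{22}&=(\theta_2-\theta_1)(v-z)+b\lambda\theta_2z\ \in\ \big(0,\ \lambda\theta_2u(\delta+b)\big],\\
T_{12}-T_{11}&=(\theta_2-\theta_1)\big(v-cz-(1-b)u\big)\ \in\ \big[0,\ \lambda\theta_2u(\delta+b\lambda)\big],\\
T_{11}-T_{22}&=b\lambda\theta_1z-(1-b)(\theta_2-\theta_1)(z-u)\ \ge\ -(z-u).
\end{aligned}
$$

Since $\alpha=1/2$, we have $A\ge B$. By (3), the new lengths satisfy $u'\le z'\le v'$ and $u'<v'$.

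**Step 3: the gaps stay bounded.** Since $u+v\ge2$, we have $v^2-u^2\ge4\delta/(2+\delta)$. The bound $e^t\ge1+t+t^2/2$ then gives

$$
e^{v^2-u^2}\ge1+\frac{8\delta+12\delta^2}{(2+\delta)^2}\ge1+2\delta,
\qquad\text{so}\qquad
\theta_2=\frac1{1+(\pi_2/\pi_1)e^{v^2-u^2}}\le\frac1{4+6\delta}.
$$

The function $(\delta+h)/(4+6\delta)$ increases in $\delta$ when $h<2/3$. Using $b\le8/15$ and $\delta\le\lambda/3\le1/3$,

$$
\frac{T_{12}-T_{22}}{(1-b)u}\le\frac{15\lambda}7\cdot\frac{13/15}6<\frac\lambda3,\qquad
\frac{T_{12}-T_{11}}{(1-b)u}\le\frac{15\lambda}7\cdot\frac{13\lambda/15}{4+2\lambda}<\frac{\lambda^2}{2+\lambda}.
$$

Now $\hat\ell_{22}\ge(A+B(1-b))u$. Each new ratio in (5) is therefore at most a weighted mean of its old value and the corresponding quantity just bounded, with weights proportional to $A$ and $B(1-b)$. This completes the induction.

For $M\ge1$ we have $u\le z\le v$ and $u<v$. Normalization forces $\ell^{(M)}_{02}<1<\ell^{(M)}_{01}$, and Proposition 3.1 gives part 2. ∎

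## C Proof of Theorem 3.3

Put $h_s=\rho-\rho_s$, so that $|h_s|\le\gamma$ and $\sum_s\pi_sh_s=0$. Let $\nu=\omega+\gamma$. Normalization gives $|\ell_{st}-1|\le\omega$.

**Lemma C.1.** For sufficiently small $\nu$, there is a number $c_0$, independent of $(s,t)$, such that

$$
a\ell'_{st}=A\ell_{st}+BJ_{st}+c_0+O(\nu^2).\tag{6}
$$

Here $J_{0s}=h_s$, and for $s,t\ge1$,

$$
J_{st}=\frac{h_s+h_t}2+\frac12\sum_i\pi_i\big|h_s-h_t-\rho p(f_i-\bar f)\big|,\qquad
f_i=\ell_{si}-\ell_{ti},\quad\bar f=\sum_i\pi_if_i.
$$

The implied constant depends only on $\alpha,\varepsilon,\rho,p$.

*Proof.* For $s\ge1$, Taylor expansion gives

$$
\rho^2g_{si}=\rho+h_s-\rho p\Big(\ell_{si}-\sum_j\pi_j\ell_{sj}\Big)+O(\nu^2).
$$

Insert this into $\Delta_{st}=1-\sum_i\pi_iP_{si}P_{ti}\min(g_{si},g_{ti})$, and write each minimum as the average minus half the absolute difference. The result is $\Delta_{st}=1-\rho+J_{st}+O(\nu^2)$.

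For the query, $g_{0i}=1+O(\nu)<g_{si}$. Hence

$$
\Delta_{0s}=1-\rho-\sum_i\pi_i(P_{si}-\rho)g_{0i}=1-\rho+h_s+O(\gamma\nu).\tag{7}
$$

In all cases, $\mu_{st}$ is within $O(\nu)$ of $(1-\rho)\pi$ in total variation. Now $T_{st}-\Delta_{st}$ is the optimal transport cost for the matrix $\ell_{ij}-1$, whose entries are at most $\omega$ in absolute value. Changing the marginals by $O(\nu)$ changes this cost by $O(\omega\nu)$, since a plan can be trimmed and completed by changing mass $O(\nu)$. So $T_{st}-\Delta_{st}$ is independent of $(s,t)$ up to $O(\nu^2)$.

We have $e_{st}=O(\nu)$ for $s,t\ge1$, and $e_{0s}=0$. By Lemma A.2, formula (3) holds up to $O(\nu^2)$. Finally, $\hat\ell_{st}$ and $Z$ are both $a+O(\nu)$, so $a\ell'_{st}=\hat\ell_{st}+a-Z+O(\nu^2)$. ∎

The function $\sum_i\pi_i|f_i-\bar f|$ is convex on $[-\omega,\omega]^k$. At a corner with $f=\omega$ exactly on $S$, it equals $4\pi(S)(1-\pi(S))\omega$. Its maximum is thus $\chi\omega$, and $-\gamma\le J_{st}\le2\gamma+\chi\rho p\,\omega/2$. By (6),

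$$
\omega'\le\Lambda\omega+C_1\gamma+C_1\nu^2,\qquad
\Lambda=\frac{A+B\chi\rho p/2}{A+B(1-\rho)}.\tag{8}
$$

The hypothesis $\chi p<p_c$ says exactly that $\Lambda<1$. For small $\gamma$, the bound $\omega\le2C_1\gamma/(1-\Lambda)$ is then preserved by (8). It holds initially, so it holds for all $M$.

Write $\langle J\rangle=\sum_{s,t}\pi_s\pi_tJ_{st}$, and similarly $\langle\ell\rangle$. Then $\langle J\rangle\ge\sum_s\pi_sh_s=0$, and normalization gives $\langle\ell\rangle=1+O(\gamma^2)$. Subtracting the average of (6) from its $(0,s)$ instance yields

$$
\ell'_{0s}-1=r(\ell_{0s}-1)+\frac Ba\big(h_s-\langle J\rangle\big)+O(\gamma^2).
$$

Since $B/a=(1-r)/(1-\rho)$, summing the geometric series gives

$$
\ell^{(M)}_{0s}-1=\frac{1-r^M}{1-\rho}(h_s-\vartheta_M)+O(\gamma^2)
$$

uniformly in $M$. Here $\vartheta_M\ge0$ is a weighted mean of the earlier values of $\langle J\rangle$. Take $\bar\rho_M=\rho-\vartheta_M$. ∎

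## D Proof of Theorem 3.4

Put $H=h_1-h_2=(\pi_1-\pi_2)(P_{12}-P_{11})$. It lies between $(\pi_1-\pi_2)\rho\gamma$ and $2\gamma$, so part 1 follows from Theorem 3.3. For part 2 we have $\Lambda>1$.

**Step 1: the topics move apart.** For $(s,t)=(1,2)$ in Lemma C.1, we have $f_1-\bar f=-\pi_2Y$ and $f_2-\bar f=\pi_1Y$. Therefore

$$
2J_{12}-J_{11}-J_{22}=\pi_1|H+\rho p\pi_2Y|+\pi_2|H-\rho p\pi_1Y|
\ge(\pi_1-\pi_2)H+\frac{\chi\rho p}2Y.
$$

Let $R$ be the largest difference among $\ell_{11},\ell_{22},\ell_{01},\ell_{02}$, so that $\omega\le R+|Y|/2$. Since $J_{ss}=J_{0s}=h_s$, formula (6) gives constants $c_2,C_2>0$ with

$$
Y'\ge\Lambda Y+c_2\gamma-C_2\nu^2,\qquad R'\le rR+C_2\gamma+C_2\nu^2.
$$

Let $K=2C_2/(1-r)$. Fix a small $Y_0>0$, and then take $\gamma$ small. Suppose $0\le Y\le Y_0$ and $R\le K\gamma+Y$, as is true initially. Then $\nu\le(K+1)\gamma+2Y$, and so

$$
Y'\ge\frac{1+\Lambda}2Y+\frac{c_2\gamma}2,\qquad R'\le K\gamma+Y\le K\gamma+Y'.
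$$

Thus $Y$ first exceeds $Y_0$ at a time $M_0+1=O(\log(1/\gamma))$. By (8), $Y'\le2\omega'=O(Y+\gamma)$. Hence $Y\ge Y_1$ at time $M_0$, for some $Y_1>0$ independent of $\gamma$.

**Step 2: the internal lengths stay close.** Up to time $M_0$, formulas (3) and (4) hold exactly for the types $(s,s)$ and $(0,s)$. They give

$$
T_{11}-T_{22}=(1-\rho)(\theta_1-\theta_2)(\ell_{11}-\ell_{22})+O(\gamma).
$$

As $\theta_1-\theta_2=O(\nu)$ and $Z=a+O(\nu)$,

$$
|\ell'_{11}-\ell'_{22}|\le(r+O(\nu))\,|\ell_{11}-\ell_{22}|+O(\gamma).
$$

For small $Y_0$ the factor is at most $(1+r)/2$. So $\ell_{11}-\ell_{22}=O(\gamma)$ up to time $M_0$.

**Step 3: the query moves toward the majority.** Put $L=\exp\big(\ell_{12}^p-(\ell_{12}-Y/2)^p\big)\ge1$. By Step 2, $\theta_s=\tilde\theta_s+O(\gamma)$ for $s=1,2$, where

$$
\tilde\theta_1=\frac{\pi_1L}{\pi_1L+\pi_2}\ \ge\ \pi_1\ \ge\ \tilde\theta_2=\frac{\pi_1}{\pi_1+\pi_2L}.
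$$

The function $\psi(\theta)=|\theta-\tilde\theta_2|-|\theta-\tilde\theta_1|$ is nondecreasing and 2-Lipschitz. For some $c_3>0$,

$$
\psi(\pi_1)=\frac{\pi_1\pi_2(\pi_1-\pi_2)(L-1)^2}{(\pi_1L+\pi_2)(\pi_1+\pi_2L)}\ge c_3Y^2.
$$

Let $\sigma=\ell_{02}-\ell_{01}$ and $\sigma_-=\max(-\sigma,0)$. Formulas (3), (4) and (7), with Step 2, give

$$
Z\sigma'=A\sigma+\tfrac12BY\psi(\theta_0)+O(\gamma).
$$

The definition of $\theta_0$ gives $\theta_0\ge\pi_1-O(\sigma_-)$. For small $Y_0$ we obtain, with $c_4>0$,

$$
\sigma'\ge-\frac{1+r}2\,\sigma_-+c_4Y^3-O(\gamma).
$$

Starting from $\sigma=0$, this shows that $\sigma_-=O(\gamma)$ up to time $M_0$. One more step gives $\sigma\ge c_4Y_1^3-O(\gamma)\ge c_4Y_1^3/2$. ∎

## E Proof of Theorem 3.5

Here $P_{11}=P_{22}=\rho(1-\gamma)$ and $P_{12}=\rho(1+\gamma)$. By symmetry, $\ell_{11}=\ell_{22}=u$ and $\ell_{01}=\ell_{02}$. Write $v=\ell_{12}=(1+\delta)u$, and suppose $\delta\ge0$. Normalization gives $u^{-1}=1+(1+\gamma)\delta/2$.

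Put $X=(v^p-u^p)/2$ and $\theta=\theta_1-\theta_2$. The definitions and (4) give

$$
\theta=\frac{\tanh X-\gamma}{1-\gamma\tanh X},\qquad
\Delta_{11}=1-\rho+\rho\gamma\theta,\qquad
\Delta_{12}=1-\rho(1-\gamma)(1-\theta),
$$

$$
T_{11}=u\Delta_{11},\qquad T_{12}=u\Delta_{12}+(v-u)|\theta|.
$$

**Step 1: an exact recursion.** We check that (3) holds for $s,t\in\{1,2\}$, however large $\delta$ is. In the cell problem, the total mass moved is $\alpha+\beta\Delta_{st}$. Each unit costs at least $u$, and at least $v$ if it changes topic. This proves (3) for $s=t$. It also proves (3) for $(s,t)=(1,2)$ when $\theta\ge0$, since mass $\alpha+\beta\theta$ must then change topic.

If $\theta<0$, then $\tanh X<\gamma$. As $u\le1\le v$, this forces $v\le2u$ for small $\gamma$. Also $2\ell_{01}\ge v$ by the triangle inequality, so every $\ell^*_{ij}$ is at least $v$. A negative cell adjacent to $x\in V_1$ has $g_{1i}<g_{2i}$, so it belongs to topic 2. Every shipment out of $x$ thus has unit cost at least $v$, and the same holds for shipments into $y$. The rerouting in Lemma A.2 never increases the cost, and (3) follows.

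Consequently,

$$
\delta'=\Psi(\delta):=\frac{A\delta+B(\Delta_{12}-\Delta_{11}+|\theta|\delta)}{A+B\Delta_{11}}
=\delta+\frac{B\,F(\delta)}{A+B\Delta_{11}},
$$

where

$$
F(\delta)=2\rho\gamma^2+\rho(1-2\gamma)(\gamma+\theta)+(|\theta|-\Delta_{11})\delta.\tag{9}
$$

The first two terms of (9) sum to $\Delta_{12}-\Delta_{11}$, which is positive because $\theta\ge-\gamma$. So $\delta'>0$, and the recursion applies at every step.

**Step 2: $p\le p_c$.** For small $\delta$ and $\gamma$,

$$
\gamma+\theta=\frac{(1-\gamma^2)\tanh X}{1-\gamma\tanh X}
=\frac p2\Big(\delta-\frac{\delta^2}2\Big)+O\big(\delta(\delta+\gamma)^2\big).
$$

Substituting into (9),

$$
F(\delta)=\frac\rho2(p-p_c)\delta-\frac{\rho p}4\delta^2+\Big|\gamma-\frac{p\delta}2\Big|\delta
+2\rho\gamma\Big(\gamma-\frac{p\delta}2\Big)+O\big((\delta+\gamma)^3\big).
$$

If $p<p_c$, then $F(t\gamma^2)/\gamma^2\to2\rho-\rho(p_c-p)t/2$, locally uniformly in $t\ge0$. The first zero of $F$ is therefore $(1+o(1))\,4\gamma^2/(p_c-p)$.

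If $p=p_c$, then uniformly for $0\le t\le2/p$,

$$
\frac{F(t\gamma)}{\gamma^2}\to\Big(1-\frac{pt}2\Big)(t+2\rho)-\frac{1-\rho}2t^2.
$$

This concave quadratic is positive at 0 and negative at $2/p$, and its positive root is $\zeta$. So the first zero of $F$ is $(1+o(1))\zeta\gamma$.

Near the origin, $\Psi$ is continuous and piecewise smooth, with derivative $(A+B\rho p/2)/a+O(\delta+\gamma)>0$. Since $F(0)>0$, in both cases the orbit of 0 increases to the first zero of $F$.

**Step 3: $p>p_c$.** Write $F=2\rho\gamma^2+\delta\,\Gamma(\delta,\gamma)$, where

$$
\Gamma(\delta,\gamma)=\rho(1-2\gamma)\frac{\gamma+\theta}\delta+|\theta|-\Delta_{11}.
$$

This function extends continuously to the compact set $[0,\infty]\times[0,1/2]$. We claim that it is positive when $\gamma=0$.

At $\delta=0$ its value is $\rho(p-p_c)/2>0$. For $\delta\in(0,\infty]$, positivity means $\tanh X>(1-\rho)\delta/(\delta+\rho)$. This rearranges to

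$$
\exp(v^p-u^p)>1+p_c\,\frac{v-u}v.\tag{10}
$$

At $\gamma=0$ we have $u=1-h$ and $v=1+h$ with $0<h\le1$. The mean of $t^{p-1}$ over $[u,v]$ is at least $1/v$:

- for $p\le1$ or $p\ge2$, it is at least 1 by convexity;
- for $1<p<2$, it is at least the mean of $\min(t,1)$, which is $1-h/4\ge1/(1+h)$.

Hence $v^p-u^p\ge p(v-u)/v$. Since $e^t\ge1+t$ and $p>p_c$, inequality (10) follows.

By compactness, $\Gamma\ge c_5>0$ for all $\delta$ and all sufficiently small $\gamma$. As $A+B\Delta_{11}\le1$,

$$
\delta_{M+1}\ge(1+Bc_5)\,\delta_M+2B\rho\gamma^2.
$$

This gives the stated exponential bound with $c=B\min(c_5,2\rho)$, and $\delta_\infty=\infty$. ∎
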